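# Polynomial Time Inference of Bounded-Variable Context-free Transformations from Random Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Context-free term transformations (CFT) are recursive Prolog programs whose body arguments are distinct variables of the head. Arimura, Ishizaka and Shinohara inferred a two-clause subclass from positive data with polynomial update time. We remove the bound on the number of clauses when the examples are produced by terminating random derivations. Assume that each clause has a bounded number of variables, that examples of every predicate are available, and that variables outside the body are filled from a known distribution. We find a weighted program whose distribution is within $\varepsilon$ of the unknown one, in time polynomial in the program size, the mean example size and $1/\varepsilon$. Heads may be large and may overlap, derivations are hidden and may be ambiguous, and weights may be arbitrarily small.

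If the known distribution is not concentrated on one root symbol, the bound on variables outside the body can be replaced by a bound on the number of clauses per predicate. With neither of these two bounds we obtain quasi-polynomial time, and polynomial time would imply polynomial time learning of decision trees under the uniform distribution.

## 1 Introduction

We ask whether a recursive Prolog program with many clauses can be inferred efficiently from true facts alone. We study this question for the context-free term transformations of Shapiro [Sha81], allowing several predicates and several atoms in a body.

The facts are generated as in a stochastic logic program [Mug96]. At each step of a derivation, a clause is chosen according to unknown weights. Variables that occur only in its head are filled from a known distribution $\mu$ on ground terms. The learner sees the derived atom, but not the derivation. We write $D_P$ for the resulting distributions, one for each predicate, and $\|\cdot\|$ for the $\ell_1$-norm. Our result is the following.

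**Theorem.** *Fix $v\ge1$. Let $P$ be a stochastic CFT of size at most $n$ with at most $v$ variables in each body. Assume that its derivations succeed with probability one, that examples of every predicate can be drawn, and that the examples and the terms drawn from $\mu$ have mean size at most $L$. Let $\rho$ bound the probability of each root symbol under $\mu$. Then, with probability at least $1-\delta$, we can find a stochastic CFT $Q$ with $\|D_Q-D_P\|\le\varepsilon$ within the following time bounds.*

*(a) If each clause has at most $v$ variables in all, the time is polynomial in $n$, $L$, $1/\varepsilon$ and $\log(1/\delta)$.*

*(b) The same holds if each predicate has at most $k$ clauses, for constants $k$ and $\rho<1$.*

*(c) With neither restriction and $\rho<1$, the time is polynomial in $(nL/\varepsilon)^{1+\log n/\log(1/\rho)}$ and $\log(1/\delta)$.*

Our criterion is distribution learning in the sense of Kearns et al. [KMR+94], with $\ell_1$-error. We adopt it for three reasons.

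First, some assumption on the presentation is necessary. With an unbounded number of clauses, the class contains every finite set of atoms as well as infinite ones. Hence it is not identifiable from arbitrary positive presentations [Gol67].

Secondly, the criterion controls overgeneralization without negative examples. A random fact of $P$ is provable from $Q$, and a random fact of $Q$ is provable from $P$, except with probability $\varepsilon$.

Thirdly, it bounds the total time and the number of examples. Pitt [Pit89] observed that a bound on update time alone can be met by postponing the work. That is impossible here. For positive rational weights and $\mu$ of full support, we also obtain in cases (a) and (b) a consistent machine with polynomial update time that identifies the least Herbrand model exactly, in the limit and with probability one.

Shinohara [Shi90] proved that linear Prolog programs with a bounded number of clauses are identifiable from positive data, without a polynomial time bound. Arimura, Ishizaka and Shinohara [AIS92] obtained consistent and conservative inference with polynomial update time for a subclass of CFT. Their programs have one predicate of fixed arity, two clauses, a flat base case, and a model with a unique minimal generalization by two atoms. A related result for primitive Prologs is in [IAS92]. Case (b) contains every CFT with one predicate of fixed arity, one atom per body and any fixed number of clauses. Cases (a) and (c) do not bound the number of clauses. The criteria are incomparable, however: the machine of [AIS92] works on every presentation and is conservative, and ours has neither property. Cohen [Coh95] treats function-free recursive programs with one or two clauses, in a model with negative examples.

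Stochastic logic programs are usually learned by heuristic search and by variants of the EM algorithm [Mug00, Cus01, SK01], which may stop at a local optimum. Methods with guarantees for related models use determinism and distinguishable states [CT04], or rank conditions [HKL12]. Chen and Moitra [CM19] learn mixtures of subcubes, which are programs without recursion, and we do not improve their bounds for that case. We know of no earlier polynomial bound for ambiguous recursive CFTs with many clauses, even with one unary predicate.

For example, consider a program with one clause for each word of an unknown dictionary:

```
p([]).
p([a|X])   :- p(X).
p([a,b|X]) :- p(X).
p([b,a|X]) :- p(X).
```

This is a multigram model of unsegmented text [DB95]. The atom `p([a,b,a])` has two proofs, and longer atoms may have exponentially many. We therefore cannot count how often a clause was used.

Our algorithm first generalizes small tuples of examples, as in Plotkin's algorithm [Plo70], and obtains a long list of candidate clauses. Most of them are wrong. It then assigns weights to the candidates. The unknown distribution is a fixed point of the operation "apply a random clause to fresh examples", and this equation is *linear* in the weights. It has exponentially many coordinates, and we cannot evaluate the unknown probabilities. The main step is to compute from the current hypothesis a short list of tests. If all tests are passed, the hypothesis is accurate. A failed test yields a linear inequality that separates the current weights from correct ones.

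Linearity of a fixed point equation in the weights is the basis of the collage method for iterated function systems [FV95]. Our telescoping argument is of the same kind as the simulation lemma of [KS02], and improving a model with a distinguishing test is a standard idea; see [TTV09]. What we add is an efficiently computable list of tests that is always sufficient. Its tolerance is independent of the number of candidates, which allows the clauses themselves to be inferred only approximately.

Section 3 establishes these properties. Section 4 finds the candidates, and Section 5 finds the weights and proves the theorem.

## 2 Preliminaries

### 2.1 Tree patterns and unification

Let $\Sigma$ be a finite alphabet of function symbols and $\Pi$ a finite set of predicates of positive arity. The *size* $|t|$ of a term or atom is the number of occurrences of function symbols and variables in it. The predicate symbol is not counted. A *position* of an atom $A$ is the address of a node below the predicate symbol, and $A/o$ is the subterm at position $o$.

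Let $\mathcal E$ be a finite unifiable set of equations between terms in the variables $x_1,\dots,x_l$. Let $d(\mathcal E)$ be the number of these variables that the unification algorithm leaves unbound. This is well defined, since most general unifiers are unique up to renaming.

**Lemma 1** (cf. [LMM88]). If $\mathcal E'\subseteq\mathcal E$ and some solution of $\mathcal E'$ does not solve $\mathcal E$, then $d(\mathcal E')>d(\mathcal E)$.

**Proof.** Unify $\mathcal E'$ first and then the remaining equations. If the second phase bound no variable, every solution of $\mathcal E'$ would solve $\mathcal E$. □

### 2.2 Logic programs

**Definition 1.** A clause $H\,{:}{-}\,B_1,\dots,B_r$ with $r\ge0$ is *context-free* if

1. the arguments of $B_1,\dots,B_r$ are pairwise distinct variables,
2. each of these *body variables* occurs in $H$, and
3. $|H|>|B_1|$ when $r=1$.

The other variables of $H$ are *free*. A *CFT* is a finite set of context-free clauses.

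Condition 3 excludes only clauses that rename a predicate or permute its arguments. Variables may be repeated in a head. Figure 1 gives examples. Throughout the paper $v\ge1$ is fixed, and every clause has at most $v$ body variables. Thus $r\le v$.

```
shuffle([],[],[]).
shuffle([A|X],Y,[A|Z]) :- shuffle(X,Y,Z).
shuffle(X,[A|Y],[A|Z]) :- shuffle(X,Y,Z).

iso(nil,nil).
iso(t(X,A,Y),t(U,A,V)) :- iso(X,U), iso(Y,V).
iso(t(X,A,Y),t(V,A,U)) :- iso(X,U), iso(Y,V).
```

Figure 1: Ambiguous programs in CFT

For a CFT $C$, let $\Theta(C)$ be the convex set of nonnegative vectors $(\theta_c)_{c\in C}$ whose sum over the clauses of each predicate is at most 1.

**Definition 2.** A *stochastic CFT* is a pair $P=(C,\theta)$ with $\theta\in\Theta(C)$. A *derivation* from a predicate $p$ chooses a clause $c$ for $p$ with probability $\theta_c$, and fails with the remaining probability. It binds the body variables by independent derivations from the predicates of the body. It draws the free variables independently from $\mu$, and returns the resulting instance of the head.

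By $D_P(a)$, or $D_\theta(a)$, we denote the probability that a derivation from the predicate of $a$ returns $a$. We call $P$ *total* if the derivation from each predicate returns an atom with probability one. If all weights are positive and $\mu$ has full support, then $D_P(a)>0$ exactly when $a$ has a proof tree, that is, when $a$ belongs to the least Herbrand model $M(P)$. The *size* of $P$ is $\sharp\Pi$ plus the total size of its heads.

A *source* is a nonnegative function $X$ on ground atoms whose restriction $X_p$ to each predicate $p$ has sum at most 1. A draw from $X_p$ fails with the missing probability. For a clause $c=H\,{:}{-}\,B_1,\dots,B_r$, define

$$(T_cX)(H\sigma)=\prod_{j=1}^r X(B_j\sigma)\prod_{y\text{ free}}\mu(y\sigma),$$

and let $T_cX$ vanish outside the ground instances of $H$. The atom $H\sigma$ determines $\sigma$, since every variable occurs in $H$. Put $F_\theta X=\sum_c\theta_cT_cX$. This is again a source, and

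$$D_\theta=F_\theta D_\theta. \tag{1}$$

We write $\langle g,X\rangle=\sum_a g(a)X(a)$, $\|X\|=\sum_a|X(a)|$ and $\|X\|_s=\sum_{|a|\le s}|X(a)|$.

### 2.3 Inference from random positive data

The *target* is a total stochastic CFT $P$ of size at most $n$, with arbitrary real weights $w_c$. Put $D=D_P$. The algorithm may request independent examples from any $D_p$. It may also draw terms from $\mu$, and can compute the rational number $\mu(t)$ in time polynomial in $|t|$. It may abandon a draw that is too large without reading all of it.

The mean size under $\mu$ and under each $D_p$ is at most $L$. No root symbol has probability more than $\rho$ under $\mu$. The algorithm is given $\Sigma$, $\Pi$, $n$, $L$, $\varepsilon$, $\delta$ and $\rho$, and is told which of the following cases applies.

(a) Each clause of $P$ has at most $v$ variables.

(b) Each predicate has at most $k$ clauses, where $k$ and $\rho<1$ are fixed.

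(c) $\rho<1$.

We treat random choices with rational probabilities as exact. Simulating them by coin flips adds an exponentially small failure probability. All estimates are averages of fresh independent trials. By Hoeffding's inequality, $O(\xi^{-2}\log(J/\delta))$ trials for each of $J$ means of $[-1,1]$-valued variables give accuracy $\xi$ for all of them, except with probability $\delta$.

## 3 Distributions on Least Herbrand Models

We first show that a *known* stochastic CFT can be sampled and evaluated efficiently.

**Lemma 2.** In a ground instance of a context-free clause, each body atom is smaller than the head. A proof tree of an atom $a$ has at most $2|a|-1$ nodes.

**Proof.** The sizes of the body atoms are positive and sum to at most the size of the head. The inequality is strict when $r=1$. This proves the first statement. The second is clear for $r=0$. By induction, the number of nodes is at most $1+2(|a|-1)-1$ for $r=1$, and at most $1+2|a|-r$ for $r\ge2$. □

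Thus, when only atoms of size at most $s$ matter, a derivation may be abandoned after $2s$ steps.

**Lemma 3.** Given a stochastic CFT $(C,\theta)$ with rational weights, a clause $c$ and a ground atom $a$, we can compute $D_\theta(a)$ and $(T_cD_\theta)(a)$ in polynomial time.

**Proof.** Evaluate (1) by dynamic programming. The recursion is well founded by Lemma 2. Every atom reached from $a$ has at most $v$ arguments, each a subterm of $a$, so there are at most $\sharp\Pi\cdot|a|^v$ of them. The probability of a proof tree is a product of at most $2|a|$ weights and at most $|a|$ values of $\mu$ at subterms of $a$. Hence all values have a common denominator of polynomial length. □

Fix an integer $s\ge1$ and put $K=2s\cdot\sharp\Pi$. A *test* is a function from ground atoms to $[-1,1]$ that vanishes on atoms larger than $s$. To *simulate* a test $g$ at $a$ is to produce a random number in $[-1,1]$ with mean $g(a)$.

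The next proposition converts an error of the whole recursion into an error of one step.

**Proposition 4.** For every stochastic CFT $(C,\theta)$, source $X$ and test $g$, there is a test $\hat g$ such that

$$\langle g,D_\theta-X\rangle=K\,\langle\hat g,F_\theta X-X\rangle. \tag{2}$$

For rational $\theta$, the test $\hat g$ can be simulated in polynomial time, using draws from $X$ and $\mu$ and one simulation of $g$. Moreover,

$$\|D_\theta-X\|_s\le K\,\|F_\theta X-X\|_s. \tag{3}$$

**Proof.** Fix a predicate $p$. Carry out a derivation from $p$ one node at a time, always expanding the leftmost open node. To expand a node, choose its clause and the values of the free variables, and open one child for each body atom. Let $\tau_i$ be the partial proof tree after $i$ steps. It stays unchanged once it has failed or has no open node.

To *complete* $\tau_i$, put independent draws from $X$, with the appropriate predicates, at its open nodes, and compute the atom at the root. Let $e_i$ be the expected value of $g$ at this atom, where a failure counts as 0. Clearly $e_0=\langle g,X_p\rangle$.

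*Claim.* $e_{2s}=\langle g,(D_\theta)_p\rangle$.

If $\tau_{2s}$ has failed or has no open node, its completion is the result of the derivation. Otherwise it has more than $2s$ nodes. By Lemma 2, both completing it and continuing the derivation can then give only atoms larger than $s$. (For the completion, regard the inserted atoms as ground unit clauses.) Both contribute 0, which proves the claim.

Define $\psi_{p,i}(a)$ as the mean of the following experiment. Generate $\tau_i$, put $a$ at its leftmost open node and draws from $X$ at the other open nodes, and evaluate $g$ at the root. The value is 0 if there is a failure, if there is no open node, or if $a$ has the wrong predicate. By Lemma 2, $\psi_{p,i}$ is a test.

Putting a draw from $X$ at the leftmost open node gives a completion of $\tau_i$. Putting a draw from $F_\theta X$ there gives a completion of $\tau_{i+1}$. Trees without open nodes contribute equally to $e_i$ and $e_{i+1}$. Therefore

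$$e_{i+1}-e_i=\langle\psi_{p,i},F_\theta X-X\rangle.$$

Sum over $p\in\Pi$ and $0\le i<2s$, and let $\hat g$ be the average of the $K$ tests $\psi_{p,i}$. This gives (2). To simulate $\hat g$, choose $p$ and $i$ uniformly and run the experiment, returning 0 as soon as a term or atom exceeds size $s$. For (3), let $g$ be the sign of $D_\theta-X$ on atoms of size at most $s$. □

**Lemma 5.** For every source $X$ and the target distribution $D$,

$$\|X-D\|\le2\|X-D\|_s+2nL/s.$$

**Proof.** By Markov's inequality, the mass $\beta$ of $D$ on atoms larger than $s$ is at most $nL/s$. Since the target is total, the mass of $X$ on these atoms is at most $\sharp\Pi-\|X\|_s\le\beta+\|X-D\|_s$. □

By (3), a source $E$ is close to $D_{\theta^*}$ if it is close to $F_{\theta^*}E$. We now define tests that detect the latter distance and can be computed without knowing $\theta^*$.

**Definition 3.** Let $E$ be a source, $C$ a CFT and $\Lambda\ge1$. The *basic tests* are the following functions on atoms of size at most $s$, extended by 0.

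- The constant 1.
- For each $c\in C$, the indicator $b_c$ of the set where $T_cE>\Lambda E$.
- For each $c\in C$, the function $f_c$ equal to $T_cE/(\Lambda E)$ where $b_c=0$ and $E>0$, and equal to 0 elsewhere.

**Proposition 6.** Let $\sharp\Pi\le n$, and let $\theta^*\in\Theta(C)$ have at most $n$ nonzero entries. If $|\langle f,F_{\theta^*}E-E\rangle|\le\Lambda^{-2}$ for every basic test $f$, then

$$\|F_{\theta^*}E-E\|_s\le 4n/\sqrt\Lambda .$$

**Proof.** Restrict all functions to atoms of size at most $s$. Put

$$Y=F_{\theta^*}E,\qquad h=\Lambda\sum_c\theta_c^*f_c,\qquad W=\sum_c\theta^*_c\,b_c\,T_cE.$$

Then $Y=hE+W$ pointwise, with $h\ge0$ and $W\ge0$.

By the definition of $b_c$, we have $\langle b_c,E\rangle\le\|T_cE\|/\Lambda\le1/\Lambda$. The assumption gives $\langle b_c,Y\rangle\le2/\Lambda$. Since $\theta_c^*T_cE\le Y$,

$$\|W\|\le\sum_{c:\,\theta^*_c>0}\langle b_c,Y\rangle\le 2n/\Lambda.$$

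The function $h-1$ is a linear combination of basic tests, and its coefficients have absolute sum at most $\Lambda n+1$. Hence $\langle h-1,Y-E\rangle\le2n/\Lambda$. Using $(h-1)E=Y-E-W$ and $1-h\le1$, we obtain

$$\langle(h-1)^2,E\rangle=\langle h-1,Y-E\rangle+\langle1-h,W\rangle\le4n/\Lambda.$$

Since $\|E\|\le n$, the Cauchy–Schwarz inequality gives

$$\|Y-E\|\le\langle|h-1|,E\rangle+\|W\|\le2n/\sqrt\Lambda+2n/\Lambda\le4n/\sqrt\Lambda.\qquad\square$$

It is essential that this bound does not involve $\sharp C$. The candidate set of the next section grows as its error decreases. A tolerance inversely polynomial in $\sharp C$ would make the argument circular.

## 4 Inferring Heads

There are exponentially many heads of size $n$. In this section we construct a short list containing an approximate copy of every target clause of significant weight.

Let $a$ be a ground atom, and let $o,o'$ be positions of $a$. The *conditions over* $a$ are the following properties of ground atoms with the same predicate.

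- $\mathrm{sym}(o)$: position $o$ exists and carries the same symbol as in $a$.
- $\mathrm{eq}(o,o')$: both positions exist and carry equal subterms.

Given a set $\Phi$ of conditions and positions $o_1,\dots,o_l$, we define an atom $\mathrm{gen}(a,\Phi;o_1,\dots,o_l)$. Traverse $a$ downward from its arguments. At position $o$, apply the first rule that is applicable.

1. If $o=o_j$, write $x_j$.
2. If $o$ is not above any of $o_1,\dots,o_l$, and $\mathrm{eq}(o,o_j)\in\Phi$ for some $j$, write $x_j$ for the least such $j$.
3. If $\mathrm{sym}(o)\in\Phi$, copy the symbol of $a$ and continue with the children.
4. If this rule was applied earlier at some $o'$ with $\mathrm{eq}(o,o')\in\Phi$, write the variable used at the first such $o'$. Otherwise write a new variable.

Rules 3 and 4 are those of least generalization. Rules 1 and 2 prevent the traversal from entering the value of a distinguished variable.

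Fix a target clause $c$ with head $H$. In case (a), call all its variables *marked*. In cases (b) and (c), mark only the body variables. Name the marked variables $x_1,\dots,x_l$, where $l\le v$, beginning with the body variables in their order in the body. Choose an occurrence $o_j$ of each $x_j$ in $H$.

A *random instance* of $c$ is an atom $H\sigma$ drawn from $T_cD$. Each unmarked variable has distribution $\mu$ and is independent of all other variables. Let $0<\eta<1/n$, and let $a$ be a ground instance of $H$. Among the conditions over $a$ that use only positions of $H$, we distinguish three kinds.

- *Forced:* $\mathrm{sym}(o)$ where $H/o$ is not a variable, and $\mathrm{eq}(o,o')$ where $H/o=H/o'$.
- *Accidental:* $\mathrm{sym}(o)$ where $H/o$ is an unmarked variable, and $\mathrm{eq}(o,o')$ where $H/o'$ is a variable different from $H/o$ and one of these two terms contains an unmarked variable.
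- *Bad:* $\mathrm{eq}(o,o')$ where both terms contain only marked variables, and a random instance violates the condition with probability greater than $\eta$.

Every instance of $H$ satisfies the forced conditions. There are at most $n^2$ accidental conditions, and each holds in a random instance with probability at most $\rho$. For $\mathrm{sym}(o)$ this is the definition of $\rho$. For an equation, fix all variables except one unmarked variable occurring in it. At most one value of that variable satisfies the equation.

We call $\Phi$ *adequate* if it contains every forced condition and no accidental or bad one. We call a context-free clause $c'$ a *copy* of $c$ if it has the same head predicate and $\|T_{c'}D-T_cD\|\le2n\eta$.

**Lemma 7.** If $\Phi$ is adequate, then $H'=\mathrm{gen}(a,\Phi;o_1,\dots,o_l)$, with the body of $c$, is a copy of $c$. Moreover, $|H'|\le|H|$.

**Proof.** At a function symbol of $H$, rule 2 or 3 applies. At a marked variable, rule 1 or 2 applies. At an unmarked variable, rules 2 and 3 would need an accidental condition, so rule 4 applies. Two such positions receive the same variable exactly when they carry the same variable in $H$. In particular, the traversal stays inside $H$.

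Up to renaming, $H'$ is therefore obtained from $H$ by replacing at most $n$ disjoint subterms $H/o$ by marked variables $x_j$, with $\mathrm{eq}(o,o_j)\in\Phi$. These conditions are not accidental, so no unmarked variable is removed. The occurrences $o_j$ also remain. Since the conditions are not bad, a random instance satisfies $H'\sigma=H\sigma$ except with probability $n\eta$. This gives the norm bound.

Finally, $n\eta<1$, so $H'\sigma=H\sigma$ for some $\sigma$. Lemma 2 then shows that the new clause satisfies condition 3 of Definition 1. □

We know nothing about the joint distribution of the body variables. Nevertheless, a constant number of instances can remove all bad conditions at once.

**Lemma 8.** Let $a_1,\dots,a_{v+1}$ be independent random instances of $c$. With probability at least $\eta^v$, no bad condition holds in all of them.

**Proof.** Regard bad conditions as equations in $x_1,\dots,x_l$. Let $\mathcal E_i$ consist of those satisfied by $a_1,\dots,a_i$. If $\mathcal E_i$ is nonempty, then $a_{i+1}$ violates one of its members with conditional probability greater than $\eta$. With probability at least $\eta^v$, this happens for every $i\le v$ for which $\mathcal E_i$ is nonempty.

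Assume this event, and suppose that $\mathcal E_{v+1}$ is nonempty. For each $i\le v$, the substitution of $a_{i+1}$ solves $\mathcal E_{i+1}$ but not $\mathcal E_i$. Lemma 1 gives $d(\mathcal E_{v+1})\ge v\ge l$. Thus the unifier of $\mathcal E_{v+1}$ binds no variable, and all its equations are identities. An identity is not bad, a contradiction. □

Accidental conditions can be removed by logarithmically many further instances. But the probability that all of them come from $c$ may be quasi-polynomially small. In case (b) we avoid this loss by subtracting the heavier clauses and using the following lemma. For a set $\Gamma$ of conditions, $R(\Gamma\wedge\neg\varphi)$ denotes the $R$-mass of the atoms that satisfy all of $\Gamma$ and violate $\varphi$.

**Lemma 9.** List the at most $k$ target clauses of a predicate as $c_1,c_2,\dots$, in order of nonincreasing weight. Let $c=c_j$ have weight $w>0$. Put $R=\sum_{i\ge j}w_{c_i}T_{c_i}D$ and $\kappa=1-\rho>0$. There is a set $\Gamma$ of at most $4k/\kappa$ forced conditions such that

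$$R(\Gamma\wedge\neg\varphi)\le\kappa w/4\ \text{ for forced }\varphi,\qquad R(\Gamma\wedge\neg\varphi)\ge\kappa w\ \text{ for accidental }\varphi.$$

**Proof.** Start with $\Gamma=\emptyset$. While a forced condition violates the first inequality, add it to $\Gamma$. Each addition decreases $R(\Gamma)$ by more than $\kappa w/4$, and initially $R(\Gamma)\le kw$. This bounds the number of additions. For the second inequality, note that $R\ge wT_cD$. A random instance of $c$ always satisfies $\Gamma$, and violates an accidental condition with probability at least $\kappa$. □

Put $m=v+1$ in cases (a) and (b). In case (c), put

$$m=v+1+\lceil\log(2n^2)/\log(1/\rho)\rceil.$$

**Theorem 10.** *Given $0<\zeta<1$, we can compute a CFT $C$ in time polynomial in $(nL/\zeta)^m$ and $\log(1/\delta)$ with the following property. With probability at least $1-\delta/2$, some $\theta^*\in\Theta(C)$ with at most $n$ nonzero entries satisfies*

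$$\|F_{\theta^*}D-D\|\le\zeta. \tag{4}$$

**Proof.** Let $\kappa=1-\rho$ in case (b), and $\kappa=1$ otherwise. Put

$$\omega=\frac{\zeta}{2n},\qquad\eta=\frac{\kappa\omega}{24n},\qquad\pi=\frac{\omega^m\eta^v}2.$$

Call a target clause *heavy* if its weight is at least $\omega$. It suffices that $C$ contain a copy of every heavy clause. Indeed, transfer the weight of each heavy clause to a copy, and omit the other clauses. By (1), the error in (4) is at most $n\omega+2n^2\eta\le\zeta$.

For each predicate, draw $\lceil(2/\pi)\ln(4n/\delta)\rceil$ tuples of $m$ examples. Discard every tuple that contains an atom larger than $2mL/\pi$. For a retained tuple $\bar a=(a_1,\dots,a_m)$, let $\Phi(\bar a)$ be the set of conditions over $a_1$ that hold in all its members.

*Claim.* With probability at least $1-\delta/4$, each heavy clause has a retained tuple of instances of its head for which $\Phi(\bar a)$ contains all forced conditions and no bad one. In cases (a) and (c), this set is adequate.

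All $m$ derivations begin with a given heavy clause with probability at least $\omega^m$. Conditional on this, the examples are independent random instances. By Lemma 8, the first $v+1$ remove all bad conditions with probability at least $\eta^v$. In case (a) there are no accidental conditions. In case (c), the remaining examples remove all of them with conditional probability at least $1-n^2\rho^{m-v-1}\ge1/2$. A tuple is discarded with probability at most $\pi/2$. Hence each tuple is suitable and retained with probability at least $\pi/2$. A union bound over the heavy clauses proves the claim.

To *process* a pair $(a,\Phi)$, form $\mathrm{gen}(a,\Phi;o_1,\dots,o_l)$ for all $l\le v$ and all choices of positions. Combine each result with every body whose arguments, read in order, form an initial segment of $x_1,\dots,x_l$. Add to $C$ those clauses that are context-free and have heads of size at most $n$. This takes polynomial time, since $v$ is fixed. By Lemma 7, processing an adequate pair produces a copy.

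In cases (a) and (c), process $(a_1,\Phi(\bar a))$ for each retained tuple. The claim completes the proof for these cases.

In case (b), perform $k$ rounds. In each round, enumerate

- a predicate $p$ and a retained tuple $\bar a$ for $p$,
- a list of fewer than $k$ clauses $c'_i$ for $p$ from earlier rounds, with weights $w'_i\in[0,1]$ that are multiples of $\eta$, and
- a set $\Gamma$ of at most $4k/\kappa$ conditions over $a_1$.

For each choice put $R'=D_p-\sum_iw'_iT_{c'_i}D$. Estimate $R'(\Gamma\wedge\neg\varphi)$ within $\kappa\omega/8$ for every $\varphi\in\Phi(\bar a)$. Each term of $R'$ can be sampled using examples and $\mu$. By Markov's inequality, abandoning draws above a polynomial size keeps the bias below half the required accuracy. Sort $\Phi(\bar a)$ by these estimates, and process $(a_1,\Phi)$ for every initial segment $\Phi$.

Since $k$ and $\kappa$ are fixed, each round has polynomial cost, and the number of rounds is constant. We can make all estimates accurate except with probability $\delta/4$.

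We show by induction that, in the ordering of Lemma 9, a heavy clause $c_j$ has a copy after round $j$. Let $w\ge\omega$ be its weight. One choice in round $j$ consists of the tuple from the claim, copies of $c_1,\dots,c_{j-1}$ with their weights rounded down, and the set $\Gamma$ of Lemma 9. For this choice,

$$\|R'-R\|\le2n\eta+n\eta=\kappa\omega/8.$$

So the estimates are at most $\kappa w/2$ for forced conditions and at least $3\kappa w/4$ for accidental ones. Some initial segment is therefore adequate, and processing it produces a copy of $c_j$. □

## 5 Finding An Accurate Hypothesis

Let $C$ be a set of $N$ candidate clauses, and let $0<\varepsilon_0<1$. With $K=2s\cdot\sharp\Pi$ as before, put

$$\Lambda=\left\lceil(8nK/\varepsilon_0)^2\right\rceil,\qquad\gamma=\frac1{7vn\Lambda^2},\qquad\zeta=\frac\gamma{4K}. \tag{5}$$

None of these numbers depends on $N$. Until the end of Theorem 13, assume that some $\theta^*\in\Theta(C)$ with at most $n$ nonzero entries satisfies (4).

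Let $\theta$ be the current weights and $E=D_\theta$. Proposition 6 involves $F_{\theta^*}E$, which we cannot sample. The examples give us, approximately, only $F_{\theta^*}D$. We therefore add tests that compare the two.

Let $f$ be a basic test of $E$, let $c\in C$ have $r$ body atoms, and let $1\le j\le r$. Define $g_{f,c,j}(a)$ as the mean of $f$ at the head of $c$ when

- the body atoms before the $j$-th are drawn from $E$,
- the $j$-th body atom is $a$,
- the later body atoms are drawn from $D$, and
- the free variables are drawn from $\mu$.

A failure or a wrong predicate counts as 0. This function is a test by Lemma 2. Replacing the body atoms one at a time gives

$$\langle f,T_cE-T_cD\rangle=\sum_{j=1}^r\langle g_{f,c,j},E-D\rangle. \tag{6}$$

Let $\mathcal G(\theta)$ consist of the basic tests and all $g_{f,c,j}$. It has $O(N^2)$ members. By Lemmas 2 and 3, each can be simulated in polynomial time using examples.

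**Lemma 11.** If $|\langle g,E-D\rangle|\le3\gamma$ for all $g\in\mathcal G(\theta)$, then $\|E-D\|_s\le\varepsilon_0$.

**Proof.** Write

$$F_{\theta^*}E-E=(F_{\theta^*}E-F_{\theta^*}D)+(F_{\theta^*}D-D)+(D-E).$$

Let $f$ be a basic test. Apply (6) to the first term and (4) to the second. Since $\sum_c\theta^*_c\le n$,

$$|\langle f,F_{\theta^*}E-E\rangle|\le3vn\gamma+\zeta+3\gamma\le7vn\gamma=\Lambda^{-2}.$$

Proposition 6 gives $\|F_{\theta^*}E-E\|_s\le4n/\sqrt\Lambda\le\varepsilon_0/(2K)$. Now apply (3) with the weights $\theta^*$, first to $X=E$ and then to $X=D$:

$$\|E-D\|_s\le\|E-D_{\theta^*}\|_s+\|D_{\theta^*}-D\|_s\le\varepsilon_0/2+K\zeta\le\varepsilon_0.\qquad\square$$

**Lemma 12.** Let $g$ be a test with $\langle g,E-D\rangle\ge\gamma$. Let $\hat g$ be given by Proposition 4 for $\theta$ and $X=D$. If $|u_c-\langle\hat g,T_cD\rangle|\le\zeta/(2n)$ for every $c\in C$, then

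$$u\cdot(\theta-\theta^*)\ge2\zeta.$$

**Proof.** By (2) and (4),

$$\sum_c(\theta_c-\theta^*_c)\langle\hat g,T_cD\rangle=\langle\hat g,F_\theta D-D\rangle-\langle\hat g,F_{\theta^*}D-D\rangle\ge\gamma/K-\zeta=3\zeta.$$

Since $\sum_c|\theta_c-\theta^*_c|\le2n$, replacing the coefficients by $u_c$ loses at most $\zeta$. □

These two lemmas give the algorithm in Figure 2.

```
procedure FIT;
    input: a set C of N clauses, and the parameters (5);
    output: weights θ in Θ(C);
begin
    θ := 0;
    repeat ⌊nN/(4ζ²)⌋ + 1 times
    begin
        for each g in G(θ) do
            estimate <g, D_θ - D> within γ;
        if all estimates lie in [-2γ, 2γ] then return θ;
        choose g whose estimate lies outside this interval;
        if its estimate is negative then g := -g;
        let ĝ be the test of Proposition 4 for θ, D and g;
        for each c in C do
            u_c := an estimate of <ĝ, T_c D> within ζ/(2n);
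        θ := the Euclidean projection of θ - (2ζ/N)u onto Θ(C);
    end;
    return θ;
end.
```

Figure 2: Algorithm for finding weights

**Theorem 13.** *Under assumption (4), with probability at least $1-\delta/2$, FIT returns $\theta$ with $\|D_\theta-D\|_s\le\varepsilon_0$. Its time is polynomial in the total size of $C$, $n$, $s$, $1/\varepsilon_0$ and $\log(1/\delta)$.*

**Proof.** There are polynomially many estimates, each of inverse polynomial accuracy. Each is obtained by simulating a test on draws from $D_\theta$, $D$ or $T_cD$, separately for each predicate. Choose the numbers of trials so that all estimates are accurate with probability at least $1-\delta/2$, and assume that they are.

If FIT returns inside the loop, Lemma 11 applies. In every other iteration, Lemma 12 applies. Each $u_c$ is an average of numbers in $[-1,1]$, so $u\cdot u\le N$. Projection onto $\Theta(C)$ does not increase the Euclidean distance to $\theta^*$. Hence the squared distance decreases by at least

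$$2\cdot\frac{2\zeta}N\cdot2\zeta-\Bigl(\frac{2\zeta}N\Bigr)^2N=\frac{4\zeta^2}N.$$

It is initially at most $n$. Thus there are at most $nN/(4\zeta^2)$ updates, and FIT returns inside the loop.

The projection is computed separately for each predicate. It subtracts a common nonnegative number, found by sorting, and replaces negative entries by 0. We may take $1/\varepsilon_0$ to be an integer. Each iteration then adds only polynomially many bits to a common denominator of the weights. □

We can now prove the main result.

**Theorem 14.** *Fix $v$, and assume the setting of Section 2.3. With probability at least $1-\delta$, we can find a stochastic CFT $Q$, with at most $v$ variables in each body, such that $\|D_Q-D_P\|\le\varepsilon$. In cases (a) and (b), the time is polynomial in $n$, $L$, $1/\varepsilon$ and $\log(1/\delta)$. In case (c), it is polynomial in $(nL/\varepsilon)^{1+\log n/\log(1/\rho)}$ and $\log(1/\delta)$.*

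**Proof.** Put $\varepsilon_0=\varepsilon/4$ and $s=\lceil4nL/\varepsilon\rceil$. Define $\zeta$ by (5), so that $1/\zeta$ is polynomial in $nL/\varepsilon$. Compute $C$ by Theorem 10 and $\theta$ by Theorem 13, and output $Q=(C,\theta)$. By Lemma 5, the error is at most $2\varepsilon_0+2nL/s\le\varepsilon$. □

The degree of the polynomial depends on $v$, and in case (b) on $k$ and $\rho$. The hypothesis may have more clauses than the target. The bound in case (c) is quasi-polynomial for fixed $\rho<1$. It is polynomial if, for example, $\mu$ is uniform on $n^{\Omega(1)}$ constants.

We next return to identification in the limit. A *random presentation* gives, at each stage, one new independent example of each predicate. Identification from stochastic data by enumeration goes back to Horning [Hor69] and Angluin [Ang88]. Theorem 14 makes the conjectures accurate after polynomially many stages, whether or not they have converged.

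**Corollary 15.** *Fix $\Sigma$, $\Pi$, a distribution $\mu$ with full support and finite mean size, and case (a) or (b). There are a randomized inference machine and a constant $\alpha>0$ with the following properties, for every total target in this case with positive rational weights and finite mean example size. The machine is not given $n$ or $L$.*

1. *It is consistent, and its update time is polynomial in the total size of the sample.*
2. *On a random presentation, it converges with probability one to a program $Q$ with $D_Q=D_P$ and $M(Q)=M(P)$.*
3. *If $b=\lfloor i^\alpha\rfloor\ge\max(n,L)$, its conjecture at stage $i$ has error at most $10/b$ with probability at least $1-2^{1-b}$.*

**Proof.** Choose $\alpha$ so that, for $b\ge2$, the algorithm of Theorem 14 with $n=L=1/\varepsilon=b$ and $\delta=2^{-b}$ needs at most $i$ examples. At stage $i$, run it on the sample and call the result $Q'$. For $b<\max(2,\sharp\Pi)$, take $Q'$ empty.

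Enumerate the stochastic CFTs with positive rational weights by their binary codes. Put $s=b^3$. For each program $Q_j$ among the first $b$ codes, estimate $\|D_{Q_j}-D_{Q'}\|_s$ within $1/b$, with total failure probability $2^{-b}$. This takes polynomial time, because both programs can be sampled and Lemma 3 computes the sign of the difference. Output the first $Q_j$ that proves all examples seen and has an estimate at most $2/b$. Lemma 3 also decides provability.

If there is no such program, multiply the weights of $Q'$ by $1-\lambda$, where $\lambda=1/(2Kb\cdot\sharp\Pi)$. Add the examples seen as unit clauses, with total weight $\lambda$ for each predicate, and output the result. By (3) with $X=D_{Q'}$, this changes the distribution by at most $2K\lambda\cdot\sharp\Pi=1/b$ in the norm $\|\cdot\|_s$. Either output satisfies property 1.

Suppose that $b\ge\max(n,L)$ and that both randomized steps succeed. Then the output is within $4/b$ of $D$ in $\|\cdot\|_s$, and Lemma 5 gives property 3.

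The failure probabilities $2^{1-b}$ have a finite sum over $i$. By the Borel–Cantelli lemma, almost surely only finitely many stages fail. The first program with distribution $D$ is accepted at all sufficiently late stages. Each earlier program differs from $D$ at some atom, and is rejected at all sufficiently late stages. This proves property 2. □

Finally, two of our restrictions cannot be removed without progress on well-known learning problems. The reductions are those of [FOS08] and [KMR+94], written as programs.

**Proposition 16.**

1. If Theorem 14 holds with polynomial time in case (c) for $\rho=1/2$, then decision trees are learnable in polynomial time from uniform random examples.
2. If in case (a), with $v=1$, a single $D_p$ can be approximated in polynomial time from examples of $p$ alone, then parities with constant noise rate $\nu<1/2$ are predictable in polynomial time under the uniform distribution.

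**Proof.** (1) Let $\mu$ be uniform on two constants, and encode an input of $d$ bits as a list. If the tree accepts only an $O(\varepsilon)$ fraction of the inputs, the constant 0 is an adequate predictor. Otherwise we can sample accepted inputs efficiently. Their distribution is generated by one unit clause for each accepting leaf, with free variables for the untested bits. It gives each accepted input probability at least $2^{-d}$. Using Lemma 3, predict acceptance when $D_Q(a)\ge2^{-d-1}$. Each mistake contributes at least $2^{-d-1}$ to $\|D_Q-D\|$, so the error is at most $2\varepsilon$.

(2) Use a unary predicate for each pair of a position and a partial parity. Its two clauses emit a uniform bit and call the next predicate. The last predicates emit the parity, flipped with probability $\nu$. Examples of the initial predicate are exactly noisy labelled examples. Predict the label to which $Q$ gives the larger probability. Each mistake contributes at least $(1-2\nu)2^{-d}$ to the $\ell_1$-error, so the prediction error is at most $\varepsilon/(1-2\nu)$. □

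## 6 Conclusion

We have shown that total stochastic CFTs with a bounded number of variables per clause can be approximated in polynomial time from random positive examples of their predicates, given the distribution of the free variables. The number of clauses, the size of the heads and the degree of ambiguity are unrestricted. When that distribution is not concentrated on one root symbol, any number of free variables is allowed, provided each predicate has a bounded number of clauses.

As in [AIS92], the heads are found by generalizing examples. There, a uniqueness condition ensures that generalization returns the right pair of heads. Here it is enough to obtain a list containing approximate copies of the right clauses, because Theorem 13 tolerates any polynomial number of wrong ones.

Our polynomial bounds concern approximation. We give no bound on the stage of exact convergence in Corollary 15, and the exponents are too large for direct use. It remains to determine whether the bound on body variables can be relaxed for programs with one atom per body, and whether a constant number of unobserved predicates can be allowed. The reduction in Proposition 16 uses an unbounded number of them.
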